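# How many unknown interventions identify a directed acyclic graph?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian directed acyclic graph (DAG) with unequal error variances is identifiable under the variance constraint of Peng, Shen and Pan, which ties interventions with unknown targets to the error variances. On $p$ nodes, that constraint generally requires $p-1$ intervention variables, however close the variances are. This article determines the number required by the best constraint that does not refer to node labels. If the error variances differ by a factor of at most $\kappa>1$, then
$$\frac{\log\kappa}{2+\log\kappa}\,p+O(\log^2p)$$
intervention variables are necessary and sufficient to identify every DAG as $p\to\infty$, without faithfulness or any condition on the edge weights. With unrestricted variances the number is exactly $p-1$, so the variance constraint is then optimal. The lower bounds hold even for graphs of in-degree two. The results rest on an exact identifiability criterion in terms of the hat matrix of the interventions, which also yields a polynomial-time reconstruction algorithm.

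**MSC2020 subject classifications:** Primary 62H22; secondary 62D20.

**Keywords and phrases:** Causal discovery, identifiability, leverage, unknown targets, variance constraint.

## 1. Introduction

A Gaussian structural equation model represents causal relations by a directed acyclic graph (DAG), but its distribution need not determine the graph. It does when the error variances are equal [13] or known up to scale [9]. For unequal and unknown variances, Peng, Shen and Pan [12] add $W$ intervention variables with an unknown coefficient matrix $B$. They prove identifiability under the variance constraint $BB^\top+D=\theta I$, where $D$ is the diagonal error covariance matrix. Comparing ranks shows that this forces $W\ge p-1$ whenever the largest error variance is unique. An arbitrarily small departure from equal variances therefore raises the number of interventions from $0$ to $p-1$. We ask whether another constraint could avoid this jump while still treating the targets as unknown.

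Existing results do not settle the question. Li, Shen and Pan [8] dispense with the variance constraint but require an instrument for each node, so that $W\ge p$. The method of [14] uses uncorrelated shifts at all nodes. Under faithfulness, logarithmically many experiments with chosen targets suffice [4], and assumptions of that type also underlie the theory for unknown targets in [5, 16]. Path cancellations are permitted in [10], at the cost of $O(p^2)$ hard interventions with chosen targets. Observational criteria for unequal variances [3, 6, 11] restrict the variances and the weighted graph jointly. To our knowledge, no previous condition on interventions with unknown targets identifies every DAG over a range of unequal variances with fewer than $p-1$ intervention variables. Nor are we aware of a lower bound covering all such conditions.

We consider all constraints on $(B,D)$ that are invariant under relabeling the nodes. Up to lower-order terms, the number of interventions needed at $D=\mathrm{Diag}(\sigma_1^2,\dots,\sigma_p^2)$ turns out to be
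$$w(D)=\min_{\theta>0}\sum_{j=1}^p\Big\{1-\min\Big(\frac{\sigma_j^2}{\theta},\frac{\theta}{\sigma_j^2}\Big)\Big\}. \tag{1}$$
The variance constraint spends a whole intervention on each node with $\sigma_j^2\ne\theta$, whereas (1) charges only the relative discrepancy. Maximizing (1) gives the formula in the abstract.

Section 2 formulates the problem and states the identifiability criterion. Section 3 gives the reconstruction algorithm, and Section 4 the matching bounds. Section 5 contains numerical illustrations and Section 6 discusses limitations. Proofs are in Appendix A.

## 2. Method

Let $p\ge2$. As in [12], consider
$$Y=AY+BX+\epsilon,\qquad X\sim N(0,I_W),\qquad \epsilon\sim N(0,D), \tag{2}$$
with $X$ and $\epsilon$ independent and all $\sigma_j>0$. An entry $A_{jk}\neq0$ represents an edge $k\to j$, and the graph of $A$ is always assumed acyclic. The rows of $B\in\mathbb R^{p\times W}$ are $b_1^\top,\dots,b_p^\top$.

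The law of $(Y,X)$ is described by $\Gamma=(I-A)^{-1}B$ and $\Sigma=\mathrm{Var}(Y\mid X)=(I-A)^{-1}D(I-A)^{-\top}$. Two functions of this law do not involve $A$:
$$G:=\Gamma^\top\Sigma^{-1}\Gamma=B^\top D^{-1}B,\qquad \det\Sigma=\det D. \tag{3}$$

### 2.1. Anonymous constraints and a leverage criterion

A *constraint* is any set $\mathcal C$ of pairs $(B,D)$. It *admits* $D$ if $(B,D)\in\mathcal C$ for some $B$. It is *anonymous* if $(B,D)\in\mathcal C$ implies $(PB,PDP^\top)\in\mathcal C$ for every permutation matrix $P$. This expresses that the targets are unknown. The variance constraint, equality of the error variances, sparsity of $B$, and the existence of an instrument for each node are all anonymous.

We say that $\mathcal C$ *identifies at* $(B,D)\in\mathcal C$ if, for every $A$, no other triple $(A',B',D')$ with $(B',D')\in\mathcal C$ generates the same law as $(A,B,D)$. It is *identifying* if it identifies at each of its points. The variance constraint is identifying by Theorem 1 of [12].

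The *profile* of $(B,D)$ is the multiset $\{(b_j,\sigma_j^2):1\le j\le p\}$. An anonymous constraint can at most specify the profile, so we first decide when the profile is enough.

Put $\tilde B=D^{-1/2}B$ and $\mathcal V=\{z:\tilde B^\top z=0\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Thus $I-\Pi$ is the hat matrix of $\tilde B$, and $1-\Pi_{jj}$ is the leverage of node $j$. The *leverage criterion* is
$$\gamma_{ij}:=\sqrt{\Pi_{ii}\Pi_{jj}}-\Pi_{ij}<\frac{\sigma_j}{\sigma_i}\qquad\text{whenever }\sigma_j<\sigma_i. \tag{4}$$
Whether (4) holds depends only on the profile.

**Theorem 1 (Identifiability).**

*(a) If (4) holds, then for every $A$ the law of $(Y,X)$ and the profile determine $(A,B,D)$.*

*(b) Suppose that $\mathrm{rank}\,B\le p-2$ and that (4) fails for the pair $(i,j)$. Then there is an $A$ of in-degree at most two, with $i$ an ancestor of $j$, such that exchanging $Y_i$ and $Y_j$ leaves the law of $(Y,X)$ unchanged. Consequently, no anonymous constraint identifies at $(B,D)$.*

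For $B=0$, condition (4) says that the error variances are equal. Thus Theorem 1 contains the result of [13], together with a converse.

### 2.2. A relaxed variance constraint

Write $c_j=c_j(\theta)=\min(\sigma_j^2/\theta,\theta/\sigma_j^2)$ and $w_\theta(D)=\sum_j(1-c_j)$. The function $w_\theta(D)$ is continuous in $\theta$, is at most $p-1$ at $\theta=\sigma_1^2$, and tends to $p$ as $\theta\to0$ or $\infty$. Hence the minimum in (1) is attained, and $w(D)\le p-1$.

Fix a dictionary of unit vectors $u_1,\dots,u_{2p}\in\mathbb R^W$. Let $\mathcal C_u$ consist of all $(B,D)$ such that, for some $\theta>0$ and some permutation $\pi$ of $\{1,\dots,p\}$,
$$b_j=\sigma_j\sqrt{c_j^{-1}-1}\;v_j,\qquad v_j=\begin{cases}u_{\pi(j)},&\sigma_j^2\le\theta,\\ u_{p+\pi(j)},&\sigma_j^2>\theta.\end{cases} \tag{5}$$
Here $D$, $\theta$ and $\pi$ are all unknown. The constraint is anonymous and admits every $D$.

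If $\theta\ge\max_j\sigma_j^2$, then (5) gives $\|b_j\|^2+\sigma_j^2=\theta$, which is the diagonal of the variance constraint. The dictionary replaces the off-diagonal part, which makes the rows of $B$ orthogonal and is the reason for $W\ge p-1$.

## 3. Computation

We reconstruct the model from population moments in two stages. The first recovers the profile.

Under (5), suppose that the matrices $u_ku_k^\top$ are linearly independent. Then $G=\sum_j(c_j^{-1}-1)v_jv_j^\top$ has a unique expansion $\sum_{k=1}^{2p}t_ku_ku_k^\top$. The node $j=\pi^{-1}(k)$ satisfies
$$\frac{\sigma_j^2}{\theta}=\frac{1+t_{p+k}}{1+t_k},\qquad \frac{b_j}{\sigma_j}=\sqrt{t_k}\,u_k+\sqrt{t_{p+k}}\,u_{p+k}. \tag{6}$$
The identity $\det\Sigma=\det D$ then gives $\theta$. So within $\mathcal C_u$ the law determines the profile.

The second stage applies to any profile satisfying (4). It builds a causal order from the top, as in [2], but selects nodes by matching rather than by smallest conditional variance.

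**Algorithm 1: Profile matching**

**Step 1.** Set $S=\emptyset$.

**Step 2.** For each $j\notin S$, regress $Y_j$ on $(Y_S,X)$. Let $\beta_{j|S}$ be the coefficient vector of $X$ and $s^2_{j|S}$ the residual variance.

**Step 3.** Choose any $j\notin S$ for which $(\beta_{j|S},s^2_{j|S})$ belongs to the profile. Record its regression as the $j$th structural equation, and add $j$ to $S$.

**Step 4.** Repeat Steps 2 and 3 until $|S|=p$.

Call $S$ *ancestral* if it contains the parents of each of its members.

**Lemma 1.** *Assume (4). If $S$ is ancestral and $j\notin S$, then $(\beta_{j|S},s_{j|S}^2)$ belongs to the profile if and only if all parents of $j$ lie in $S$. In that case the regression is the $j$th equation of (2).*

Algorithm 1 uses $O(p^2)$ regressions and $O(p^3)$ comparisons of vectors. It does not search over $\pi$ or over causal orders.

## 4. Theory

The lower bound requires no regularity of the constraint, and each intervention may act on all nodes.

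**Theorem 2 (Lower bound).** *If an anonymous constraint identifies at $(B,D)$, then*
$$W\ge\mathrm{rank}\,B\ge w(D)-2.$$
*If, in addition, consecutive ordered error variances have ratios at least $10$, then $\mathrm{rank}\,B\ge p-1$. Both conclusions remain true when only DAGs of in-degree at most two are allowed.*

The next theorem attains this bound by a semialgebraic constraint, that is, one described by finitely many polynomial equations and inequalities. Below, $C$ and $c_0$ denote positive absolute constants.

**Theorem 3 (Upper bound).** *For $\sqrt{2p}\le W\le p$, there is an anonymous, identifying, semialgebraic constraint with $W$ intervention variables that admits every $D$ with $w(D)\le W-C\log^2p$.*

Let $W^*(p,\kappa)$ be the least $W$ for which some anonymous identifying constraint admits every $D$ with $\max_j\sigma_j^2\le\kappa\min_j\sigma_j^2$. Put $\alpha(\kappa)=\log\kappa/(2+\log\kappa)$.

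**Corollary 1 (Optimal number of interventions).** *For $1\le\kappa<\infty$,*
$$\alpha(\kappa)p-3\ \le\ W^*(p,\kappa)\ \le\ \Big\lceil\max\big\{\alpha(\kappa)p+C\log^2p,\ \sqrt{2p}\big\}\Big\rceil .$$
*Moreover, $W^*(p,\kappa)\le p-1$ always, with equality for $10^{p-1}\le\kappa\le\infty$.*

The constraint in Theorem 3 is designed to make the remainder small. The simple constraint (5), with a random dictionary, already attains the leading term.

**Theorem 4 (Relaxed variance constraint).** *Let $0<\eta\le1$, and fix $D$, $\theta$ and $\pi$. Suppose that*
$$W\ge\max\{(1+\eta)w_\theta(D),\ 2\sqrt p\}.$$
*Draw $u_1,\dots,u_{2p}$ independently and uniformly from the unit sphere, and define $B$ by (5). With probability at least $1-4p^2\exp(-c_0\eta^4W)$, condition (4) holds and $\mathcal C_u$ identifies at $(B,D)$.*

On this event, (6) and Algorithm 1 recover every $A$. For $\theta\ge\max_j\sigma_j^2$ we have $w_\theta(D)=\mathrm{tr}(I-D/\theta)$, whereas the original variance constraint requires $W\ge\mathrm{rank}(I-D/\theta)$. The relaxation thus replaces a rank by a trace.

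Finally, the linear growth in $p$ is due to anonymity.

**Proposition 1 (Known assignment).** *Let $W=\lceil\sqrt{2p}\,\rceil$. Assign to the nodes known, distinct vectors $v_1,\dots,v_p$ from $\{e_a\}_{a\le W}\cup\{(e_a+e_b)/\sqrt2\}_{a<b\le W}$, where the $e_a$ are the standard basis vectors. The constraint $b_j=(\theta-\sigma_j^2)^{1/2}v_j$, with $\theta\ge\max_j\sigma_j^2$ unknown, is identifying and admits every $D$.*

## 5. Numerical illustration

Table 1 evaluates Corollary 1. The simulations in [12] use error variances between $1$ and $1.5$. For large graphs with that range, about $0.17p$ intervention variables are necessary and sufficient.

*Table 1. Limiting number of intervention variables per node.*

| $\kappa$ | 1.1 | 1.5 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| Variance constraint | 1 | 1 | 1 | 1 | 1 |
| Optimal anonymous constraint | 0.045 | 0.169 | 0.257 | 0.535 | 0.697 |

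**Example 1 (The diagonal alone does not identify).** Take $p=3$, $W=1$, $D=\mathrm{Diag}(9,9,4)$ and $B=t(3,3,4)^\top$ with $t^2=5/7$. Every diagonal entry of $BB^\top+D$ equals $108/7$. However, $\gamma_{13}=\sqrt{5/18}+1/3>2/3$, so (4) fails. The construction in Theorem 1(b), with $z=(1,1,-1)^\top/\sqrt3$, gives $A_{21}=-1$, $A_{31}=-1/3$ and $A_{32}=-2/3$. Then
$$\Gamma=t\begin{pmatrix}3\\0\\3\end{pmatrix},\qquad \Sigma=\begin{pmatrix}9&-9&3\\-9&18&-9\\3&-9&9\end{pmatrix}.$$
Both are unchanged by exchanging nodes $1$ and $3$. The same law is therefore generated by a model with all three edges reversed.

## 6. Discussion

The number of unknown interventions needed for identification is governed by the dispersion (1) of the error variances. The equal-variance theorem [13] and the variance constraint [12] are the endpoints $\kappa=1$ and $\kappa=\infty$ of a single trade-off.

The results concern identification of every weighted DAG. The counterexamples have specially chosen weights, so the lower bounds say nothing about generic identifiability or identifiability under faithfulness. Like the variance constraint, our constraints assume a link between $B$ and $D$. Unlike it, they also use the coordinates of $X$, and we have not determined the optimum among semialgebraic constraints invariant under rotations of $X$.

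The constants in Theorems 3 and 4 are not optimized, and we do not give finite-sample error bounds. We also do not show that the term $\sqrt{2p}$ in Corollary 1 is needed. It matters only when $\kappa-1=O(p^{-1/2})$.

## Appendix A: Technical details

### A.1. Auxiliary results

We use four standard facts.

- **(F1)** Every vector in $[0,1]^n$ with integer sum is the diagonal of a real orthogonal projection. This is a case of Horn's theorem [7].
- **(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^k$, then $P(|u_1|>t)\le2e^{-kt^2/2}$ [1, Lemma 2.2].
- **(F3)** For such $u$ and an $L$-Lipschitz function $f$, $P(|f(u)-Ef(u)|>t)\le2e^{-c'kt^2/L^2}$, with $c'>0$ absolute [18, Theorem 5.1.4].
- **(F4)** A coordinate projection of a semialgebraic set onto its image has a semialgebraic section [17, Chapter 6].

**Lemma 2.** *For $i\ne j$, $\gamma_{ij}=\max\{-2z_iz_j: z\in\mathcal V,\ \|z\|\le1\}$. In particular, $0\le\gamma_{ij}\le1$, and $\gamma_{ij}$ cannot increase when $\mathcal V$ is replaced by a subspace.*

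*Proof.* Put $f=\Pi e_i$ and $g=\Pi e_j$. On $\mathcal V$, the function $-2z_iz_j$ is the quadratic form of $-(fg^\top+gf^\top)$. This matrix has its range in $\mathcal V$. Its eigenvalues are $-f^\top g\pm\|f\|\|g\|$, any others being zero. The largest is $\gamma_{ij}\ge0$. □

**Lemma 3.** *Let $k=\lceil64\log p\rceil$, $m\le p$ and $h_1,\dots,h_m\in[0,1]$. There is an $m\times m$ orthogonal projection $H$ with $H_{jj}\ge h_j$, with $\mathrm{rank}\,H\le\sum_jh_j+3k$, and with*
$$|H_{ij}|\le\tfrac14\min\Big\{\sqrt{H_{ii}H_{jj}},\ \sqrt{(1-H_{ii})(1-H_{jj})}\Big\},\qquad i\ne j. \tag{7}$$

*Proof.* Sort the $h_j$ in decreasing order and form $\lfloor m/k\rfloor$ consecutive batches of size $k$. On the remaining indices, fewer than $k$ in number, let $H$ be an identity block.

Let $g_a$ be the largest value in batch $a$. Since $kg_{a+1}$ is at most the sum over batch $a$, we have $k\sum_ag_a\le k+\sum_jh_j$. Increase the $g_a$ within $[0,1]$, by less than $1$ in total, until their sum is an integer. By (F1), they form the diagonal of a projection $H^0$.

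For $k\times k$ orthogonal matrices $O_a$, define the $(a,b)$ block of $H$ as $H^0_{ab}O_aO_b^\top$. This part of $H$ is orthogonally similar to $H^0\otimes I_k$, so it is a projection of rank at most $\sum_jh_j+2k$. Its diagonal blocks are $g_aI_k$. The claims on the diagonal and the rank follow.

Both $H^0$ and $I-H^0$ are positive semidefinite, so $(H^0_{ab})^2\le\min\{g_ag_b,(1-g_a)(1-g_b)\}$ for $a\ne b$. Thus (7) holds if every entry of every $O_aO_b^\top$, $a<b$, has modulus at most $1/4$. Choose the $O_a$ independently from Haar measure. There are fewer than $p^2/2$ such entries, and by (F2) each violates the bound with probability at most $2e^{-k/32}\le2p^{-2}$. Hence a suitable choice exists. □

### A.2. Technical proofs

**Proof of Lemma 1.** If all parents of $j$ lie in $S$, then $\epsilon_j$ is independent of $(Y_S,X)$. The regression is then the structural equation, and it yields $(b_j,\sigma_j^2)$.

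In general, put $T=(I-A)^{-1}$, so that $Y_j=\sum_kT_{jk}(b_k^\top X+\epsilon_k)$ and $T_{jj}=1$. Since $S$ is ancestral, $(BX+\epsilon)_S=(I-A_{SS})Y_S$, and the errors outside $S$ are independent of $(Y_S,X)$. Hence
$$\beta_{j|S}=\sum_{k\notin S}T_{jk}b_k,\qquad s^2_{j|S}=\sum_{k\notin S}T_{jk}^2\sigma_k^2. \tag{8}$$
Suppose that $j$ has a parent outside $S$, and let $k$ be the last such parent in a causal order. No other parent of $j$ descends from $k$, so $T_{jk}=A_{jk}\ne0$. Therefore
$$s^2_{j|S}>\sigma_j^2. \tag{9}$$

Assume for contradiction that $(\beta_{j|S},s^2_{j|S})=(b_i,\sigma_i^2)$ for some $i$. By (9), $\sigma_j<\sigma_i$. Define $q_k=T_{jk}\sigma_k/\sigma_i$ for $k\notin S$, and $q_k=0$ for $k\in S$. By (8), $\|q\|=1$ and $\tilde B^\top q=\tilde B^\top e_i$. It follows that $(I-\Pi)q=(I-\Pi)e_i$, and hence that $\|\Pi q\|=\|\Pi e_i\|$. Then
$$\frac{\sigma_j}{\sigma_i}=q_j=e_j^\top(I-\Pi)e_i+(\Pi e_j)^\top\Pi q\le-\Pi_{ij}+\sqrt{\Pi_{ii}\Pi_{jj}},$$
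which contradicts (4). □

**Proof of Theorem 1.** (a) By Lemma 1 and induction, $S$ remains ancestral throughout Algorithm 1, Step 3 always has a candidate, and every run returns $(A,B,D)$. Another triple with the same law and profile also satisfies (4) and supplies the same input. The two triples therefore coincide.

(b) Since $\dim\mathcal V\ge2$, the unit sphere of $\mathcal V$ is connected and contains a point with $z_i=0$. By Lemma 2, it also contains a point with $-2z_iz_j=\gamma_{ij}\ge\sigma_j/\sigma_i$. So there is a unit vector $z\in\mathcal V$ with
$$-2z_iz_j=\sigma_j/\sigma_i. \tag{10}$$
Let $\zeta=D^{-1/2}(BX+\epsilon)$ and $R=I-2zz^\top$. Given $X$, we have $\zeta\sim N(\tilde BX,I)$. The reflection $R$ satisfies $R\tilde B=\tilde B$, so $(R\zeta,X)$ has the same law as $(\zeta,X)$.

Let $k_1,\dots,k_m$ be the indices other than $i$ and $j$ at which $z$ is nonzero. Put
$$N_0=0,\qquad N_l=N_{l-1}+z_{k_l}\zeta_{k_l}-z_{k_l}^2\zeta_i/z_i,\qquad 1\le l\le m.$$
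Define
$$Y_i=\sigma_i\zeta_i,\qquad Y_{k_l}=\sigma_{k_l}N_l/z_{k_l},\qquad Y_j=\sigma_i(R\zeta)_i,$$
and put $Y_k=\sigma_k\zeta_k$ when $z_k=0$.

These variables follow model (2). Indeed, $Y_{k_l}$ equals $\sigma_{k_l}\zeta_{k_l}$ plus nonzero multiples of $Y_i$ and, if $l>1$, of $Y_{k_{l-1}}$. Also $z^\top\zeta=N_m+z_j\zeta_j+(1-z_j^2)\zeta_i/z_i$, so (10) gives
$$Y_j=(2z_j^2-1)Y_i-2\sigma_iz_iN_m+\sigma_j\zeta_j.$$
The resulting $A$ is acyclic, with in-degree at most two. If $m\ge1$, it contains the path $i\to k_1\to\dots\to k_m\to j$. If $m=0$, then $z_i^2+z_j^2=1$ and $2|z_iz_j|<1$. Hence $z_j^2\ne1/2$, and $i\to j$ is an edge.

For $k\ne i,j$, the variable $Y_k$ is a linear form in $\zeta$ whose coefficient vector is orthogonal to $z$. Replacing $\zeta$ by $R\zeta$ therefore fixes these variables. It exchanges $Y_i$ and $Y_j$ because $R^2=I$. This proves the invariance of the law.

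Let $P$ be the transposition of $i$ and $j$. Then $(PAP^\top,PB,PDP^\top)$ generates the same law, and in its graph $j$ is an ancestor of $i$. An anonymous constraint containing $(B,D)$ allows both triples. □

**Proof of Theorem 2.** Put $r=\mathrm{rank}\,\Pi=p-\mathrm{rank}\,B$. If $r\le1$, both claims hold, since $w(D)\le p-1$.

Assume $r\ge2$. Then (4) holds by Theorem 1(b), whose two graphs both have in-degree at most two. Label the nodes so that $\sigma_1\le\dots\le\sigma_p$. We have $\gamma_{ij}\le\sigma_j/\sigma_i$ for all $j<i$, with ties covered by Lemma 2.

Let $a_j=\Pi_{jj}^{1/2}$. The numbers $a_j^2$ lie in $[0,1]$ and sum to $r$. So there is an $s$ with $1\le s<p$ and $|\sum_{j\le s}a_j^2-r/2|\le1/2$. The vectors
$$x=(a_1,\dots,a_s,0,\dots,0)^\top,\qquad y=(0,\dots,0,a_{s+1},\dots,a_p)^\top$$
then satisfy $2\|x\|\|y\|\ge\sqrt{r^2-1}$.

Take $\theta=\sigma_s^2$, and put $C_-=\sum_{j\le s}c_j$ and $C_+=\sum_{i>s}c_i$. For $j\le s<i$,
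$$a_ia_j-\Pi_{ij}\le\sigma_j/\sigma_i=\sqrt{c_ic_j}.$$
Multiply by $a_ia_j$, sum over these pairs, and apply the Cauchy–Schwarz inequality:
$$\|x\|^2\|y\|^2-y^\top\Pi x\le\|x\|\|y\|\sqrt{C_-C_+}.$$
Since $y^\top x=0$, we have $y^\top\Pi x=y^\top(\Pi-I/2)x\le\|x\|\|y\|/2$. Hence
$$\sqrt{r^2-1}\le1+2\sqrt{C_-C_+}. \tag{11}$$
Now $2\sqrt{C_-C_+}\le C_-+C_+=p-w_\theta(D)\le p-w(D)$. Thus $r\le p-w(D)+2$, which is the first claim.

If consecutive variance ratios are at least $10$, then $C_-C_+\le\sum_{j\le s<i}10^{j-i}<10/81$. In that case (11) gives $\sqrt3<1+2\sqrt{10}/9<1.71$, which is false. So $r\le1$. □

**Proof of Theorem 3.** We first construct a hat matrix of small rank satisfying (4), and then make the profile recoverable from $G$.

*The hat matrix.* Fix $D$ and let $\theta$ attain (1). Put $d_j=(1-1/p)c_j$ and $h_j=1-d_j\in[1/p,1)$, so that $\sum_jh_j\le w(D)+1$. Divide the nodes into classes according to whether $\sigma_j^2\le\theta$, and according to the integer $\ell\ge0$ for which $2^{-\ell-1}<h_j\le2^{-\ell}$. There are at most $2(1+\log_2p)$ classes.

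Apply Lemma 3 to each class, let $H$ be the direct sum of the resulting projections, and put $\Pi=I-H$. Then
$$\mathrm{rank}\,H\le w(D)+C\log^2p,\qquad \Pi_{jj}\le d_j<c_j.$$

To verify (4), let $\rho=\sigma_j/\sigma_i<1$. Since $c_j\le\sigma_j^2/\theta$ and $c_i\le\theta/\sigma_i^2$, for any $\theta$,
$$\sqrt{c_ic_j}\le\rho. \tag{12}$$
If $i$ and $j$ lie in different classes, then $\Pi_{ij}=0$ and $\gamma_{ij}<\sqrt{c_ic_j}\le\rho$.

If they lie in the same class, their variances are on the same side of $\theta$. Then $\rho^2=d_-/d_+$, where $d_-$ and $d_+$ are the smaller and the larger of $d_i,d_j$. When $\ell=0$, we have $d_+<1/2$, and (7) gives
$$\gamma_{ij}\le\tfrac54\sqrt{d_-d_+}=\tfrac54d_+\rho<\rho.$$
When $\ell\ge1$, (7) and the arithmetic–geometric mean inequality give
$$\gamma_{ij}\le1-\tfrac12(H_{ii}+H_{jj})+\tfrac18(H_{ii}+H_{jj})\le1-\tfrac38(h_i+h_j).$$
In this case $d_\pm\ge1/2$, and $h_i,h_j$ are within a factor of two. Therefore
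$$1-\rho=\frac{d_+-d_-}{d_++\sqrt{d_+d_-}}\le|h_i-h_j|\le\tfrac13(h_i+h_j),$$
and again $\gamma_{ij}<\rho$.

*The constraint.* Consider all pairs $(D,U)$ such that $\sigma_1\le\dots\le\sigma_p$, the matrix $U\in\mathbb R^{p\times W}$ has orthonormal columns, and $\Pi=I-UU^\top$ satisfies (4). They form a semialgebraic set. Let $\mathcal D$ be its projection onto $D$. Enlarging the range of $H$ preserves (4) by Lemma 2, so $\mathcal D$ contains every ordered $D$ with $w(D)+C\log^2p\le W$. By (F4), choose a semialgebraic section $U(D)$ on $\mathcal D$.

Since $W(W+1)/2\ge p$, we may fix $p$ positions on or above the diagonal of a $W\times W$ matrix. Let $L(D)$ be the upper triangular matrix with $\sigma_1,\dots,\sigma_p$ in these positions and ones in the other upper triangular positions. Set $B(D)=D^{1/2}U(D)L(D)$ and
$$\mathcal C=\{(PB(D),PDP^\top): D\in\mathcal D,\ P\text{ a permutation matrix}\}.$$
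This constraint is anonymous and semialgebraic, and it admits the required $D$.

Every point of $\mathcal C$ satisfies (4), because $L(D)$ is invertible. At such a point, (3) gives $G=L(D)^\top L(D)$. By uniqueness of the Cholesky factor, the law determines the ordered $D$, then $B(D)$, and so the profile. Theorem 1(a) shows that $\mathcal C$ is identifying. □

**Proof of Corollary 1.** Put $\Lambda=\log\kappa$. Since $w(D)$ is scale invariant, we may assume $t_j=\log\sigma_j^2\in[0,\Lambda]$. Then
$$p-w(D)=\max_{m\in\mathbb R}\sum_je^{-|t_j-m|}.$$
Let $\nu=(\delta_0+\delta_\Lambda+\mathrm{Leb}_{[0,\Lambda]})/(2+\Lambda)$. This probability measure is the normalized weight measure of an interval in the theory of magnitude [19]. Direct integration gives
$$\int e^{-|t-m|}\,d\nu(t)\le\frac2{2+\Lambda},\quad\text{with equality for }m\in[0,\Lambda].$$
Averaging $\sum_je^{-|t_j-m|}$ over $m\sim\nu$ shows that $w(D)\le\alpha(\kappa)p$.

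Conversely, let $t_j$ be the $(j-\frac12)/p$ quantile of $\nu$. The empirical distribution function of the $t_j$ is uniformly within $1/(2p)$ of that of $\nu$, and $t\mapsto e^{-|t-m|}$ has total variation $2$. Hence $\sum_je^{-|t_j-m|}\le2p/(2+\Lambda)+1$ for every $m$. For this $D$ we have $w(D)\ge\alpha(\kappa)p-1$, and Theorem 2 gives the lower bound.

The variance constraint with $W=p-1$ admits every $D$: take $\theta=\max_j\sigma_j^2$ and delete a zero column of $(\theta I-D)^{1/2}$. Thus $W^*\le p-1$. This proves the displayed upper bound when that bound exceeds $p$, and Theorem 3 proves it otherwise. For $\kappa\ge10^{p-1}$, apply Theorem 2 with $\sigma_j^2=10^j$. □

**Proof of Theorem 4.** A nonzero quadratic form vanishes only on a null subset of the sphere. Since $W(W+1)/2\ge2p$, the matrices $u_ku_k^\top$ are therefore almost surely linearly independent. By (6) and Theorem 1(a), it remains to prove (4). We use the leave-one-out resolvent argument of random matrix theory, as in [15].

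The vectors $v_1,\dots,v_p$ are independent and uniform. The rows of $\tilde B$ are $\sqrt{o_j}\,v_j^\top$, where $o_j=c_j^{-1}-1$. Put $\delta=\eta/10$ and
$$M_J=\Big(\delta I+\sum_{k\notin J}o_kv_kv_k^\top\Big)^{-1},\qquad \tau=\frac{\mathrm{tr}\,M_\emptyset}{W}.$$
We may assume $W\ge2/\delta^2$, since otherwise the probability bound is vacuous for $c_0\le1/200$. For $|J|\le2$, the matrix $M_J-M_\emptyset$ is positive semidefinite, with rank at most $2$ and norm at most $1/\delta$. Thus $\tau\le\mathrm{tr}(M_J)/W\le\tau+\delta$.

The matrix $M_J$ is independent of $(v_j)_{j\in J}$ and has norm at most $1/\delta$. Condition on all vectors except $v_j$, where $j\in J$. Then $v_j^\top M_Jv_j$ and $v_i^\top M_{\{i,j\}}v_j$, $i\neq j$, are $(2/\delta)$-Lipschitz in $v_j$, with means $\mathrm{tr}(M_J)/W$ and $0$. By (F3) and a union bound over at most $2p^2$ events, with the stated probability,
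$$\tau-\delta\le v_j^\top M_Jv_j\le\tau+2\delta\quad(j\in J,\ |J|\le2),\qquad |v_i^\top M_{\{i,j\}}v_j|\le\delta\quad(i\ne j). \tag{13}$$

Assume (13), and put $q_j=v_j^\top M_{\{j\}}v_j$. Taking the trace of $M_\emptyset M_\emptyset^{-1}=I$ and using the Sherman–Morrison formula gives
$$W(1-\delta\tau)=\sum_j\frac{o_jq_j}{1+o_jq_j}.$$
If $\tau\le1+2\delta$, then every $q_j\le1+4\delta$. Since $o_j/(1+o_j)=1-c_j$, this would imply
$$(1-2\delta)W\le(1+4\delta)w_\theta(D)\le\frac{1+4\delta}{1+10\delta}\,W,$$
which is false for $0<\delta\le1/10$. Hence $\lambda:=\tau-2\delta>1$.

Now let $\sigma_j<\sigma_i$, and take $z\in\mathcal V$ with $\|z\|\le1$. Let $F$ and $z'$ be $\tilde B$ and $z$ with rows $i$ and $j$ deleted. Then
$$g:=z_i\sqrt{o_i}\,v_i+z_j\sqrt{o_j}\,v_j=-F^\top z'.$$
By (13),
$$\lambda(o_iz_i^2+o_jz_j^2)\le g^\top M_{\{i,j\}}g=z'^\top F(\delta I+F^\top F)^{-1}F^\top z'\le1-z_i^2-z_j^2.$$
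Thus $(1+\lambda o_i)z_i^2+(1+\lambda o_j)z_j^2\le1$. At least one of $o_i,o_j$ is positive, because $\sigma_i\ne\sigma_j$. Lemma 2 and (12) now give
$$\gamma_{ij}\le\{(1+\lambda o_i)(1+\lambda o_j)\}^{-1/2}<\sqrt{c_ic_j}\le\sigma_j/\sigma_i.\qquad\square$$

**Proof of Proposition 1.** There are $W(W+1)/2\ge p$ available vectors, and their outer products form a basis of the symmetric matrices. Hence $G=\sum_j(\theta/\sigma_j^2-1)v_jv_j^\top$ determines $D/\theta$, and $\det\Sigma$ then determines $\theta$. So $D$ and $B$ are known, with their labels.

The last step is the known-variance argument of [9, 13]. Inequality (9) does not use (4). It shows that, for ancestral $S$, a node $j\notin S$ has all its parents in $S$ exactly when $s^2_{j|S}=\sigma_j^2$. Algorithm 1 with this test recovers $A$. □
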